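\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\F}{\hat F_D}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf Exact Risk and Sharp Moment Conditions\\ for the Delaunay Triangulation Learner}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the limiting risk of the Delaunay triangulation learner (DTL) in dimension $p\ge2$, with no continuity assumption on the model. For a density bounded above and below on a polytope, the integrated squared error tends to $2/(p+2)$ times the Bayes risk if $\E y^2\log_+^{p-1}|y|<\infty$. Under any weaker moment condition it can be unbounded in probability. For classification we find the limiting error under every density. Without a density, the Cover--Hart bound fails: the error can approach one although the Bayes error is zero. We also obtain the sharp rate for smooth noiseless models on the cube.
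\end{abstract}

\noindent KEY WORDS: Boundary effect, Cover--Hart bound, Moment condition, Nonparametric regression, Simplicial interpolation.

\section{Introduction}
Learners that fit their training data exactly are now common, and their behavior under noise has become a basic question in statistics. The classical example is the nearest neighbor (1-NN) rule, whose limiting risk is known for every distribution with a square-integrable response \citep{CH,Stone,BD}. Its piecewise linear counterpart interpolates the responses on the Delaunay triangulation of the features. \citet{LY} call it the Delaunay triangulation learner (DTL).

Write $L^*$ for the Bayes risk under squared loss and $R_B$ for the Bayes classification error. Earlier work on this learner falls into three groups.
\begin{itemize}
\item[(1)] \citet[Theorems 3 and 4]{LY} consider a continuous density bounded above and below on $[0,1]^p$ and a continuous regression function. They state that the mean squared estimation error tends to $L^*$ if $\E y^2<\infty$, and that the limiting classification error is at most $2R_B(1-R_B)$.
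\item[(2)] The strongest risk bounds known to us are those of \citet{BHM}. They take a uniform design on a simple polytope, a bounded response, and H\"older conditional mean and variance. Their asymptotic upper bounds are $2L^*/(p+2)$ for regression and $\{8L^*/(p+2)\}^{1/2}$ for the excess classification error, with an exponentially small bound under a margin condition. The factor $2/(p+2)$, and its explanation by Dirichlet barycentric weights, are due to them.
\item[(3)] Other papers study the optimality of Delaunay weights for a fixed design \citep{Om,Rajan,Op}, or estimators that pool many simplices \citep{GY}.
\end{itemize}

We identify the limits and show how far the assumptions can be relaxed. The main result is Theorem \ref{thm:reg}.
\begin{itemize}
\item[(1)] For a density bounded above and below on any polytope, the integrated squared error converges in $L_1$ to $2L^*/(p+2)$ whenever $\E y^2\log_+^{p-1}|y|<\infty$. Nothing is assumed to be continuous.
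\item[(2)] This moment condition is the weakest possible for \emph{every} such design. Thus the regression theorem of \citet{LY} needs two corrections: its constant, and its hypothesis $\E y^2<\infty$, which does not keep the risk bounded even when the regression function is zero.
\item[(3)] For an arbitrary density the same limit holds if $\E(y^2|X)$ is bounded, and no unconditional moment condition can replace this.
\item[(4)] For an arbitrary density the classification error has an explicit limit. The best multiplicative bound on it is $(1+\kappa_p)R_B$, with $\sqrt p\,\kappa_p\to0.48\ldots$ (Theorem \ref{thm:class}). The density cannot be dispensed with, even in the plane (Theorem \ref{thm:generic}).
\item[(5)] For smooth noiseless models on the cube, the sharp mean squared rate is $n^{-4/p}+n^{-1}\log^{p-2}n$ (Theorem \ref{thm:smooth}).
\end{itemize}
The logarithm in the moment condition arises because an observation close to an edge of the polytope can carry $\log^{p-1}n$ times its usual share of the weight.

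\section{Delaunay Triangulation}
Throughout, $p\ge2$ and $n\ge p+2$. Points $X_1,\ldots,X_n\in\R^p$ are in \emph{general position} if no $p+1$ of them lie on a hyperplane and no $p+2$ on a sphere. A closed ball is \emph{empty} if its interior contains none of them.

\begin{definition}
The Delaunay triangulation of points in general position consists of the $p$-simplices spanned by the points whose circumscribed balls are empty.
\end{definition}

These simplices triangulate the convex hull $\cH$ of the points. For $x\in\cH$, let $X_{[1]},\ldots,X_{[p+1]}$ be the vertices of a simplex covering $x$, which is unique for almost every $x$, and let $T(x)$ be its diameter. For $x\notin\cH$, let $T(x)=\min_i\|X_i-x\|$.

\section{Delaunay Triangulation Learner}
Let $(X,y),(X_1,y_1),\ldots,(X_n,y_n)$ be i.i.d. Write $\mu$ for the law of $X$, and $f$ for its density when there is one. Put $\psi(x)=\E(y|X=x)$ and $L^*=\E\{y-\psi(X)\}^2$. The DTL is
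\[
\F(x)=\sum_{i=1}^nW_i(x)y_i .
\]
For $x\in\cH$, the weights are the barycentric coordinates of $x$ in its covering simplex, and zero at all other points. For $x\notin\cH$, the nearest neighbor has weight one. This is the unregularized estimator analyzed in Theorems 3 and 4 of \citet{LY}.

We use two properties repeatedly. If $W_i(x)>0$, then $x$ and $X_i$ lie in a common empty ball. If $x\in\cH$, then
\begin{equation}\label{eq:affine}
\sum_iW_i(x)\sigma(X_i)=\sigma(x)\quad\text{for every affine function }\sigma .
\end{equation}
The regression and classification errors, given the data, are
\[
L_n=\int(\F-\psi)^2d\mu,\qquad R_n=\P\big\{I(\F(X)>1/2)\ne y\mid\text{data}\big\}.
\]

\begin{definition}
The design is regular on a convex polytope $K$ with nonempty interior if $f$ vanishes outside $K$ and is bounded away from zero and infinity on $K$.
\end{definition}

We write $|A|$ for volume, $\one=(1,\ldots,1)$, and $\Lambda_n=\log^{p-1}n$. Positive constants $c,C$ may change from line to line. They do not depend on $n$ or on the points under consideration.

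\section{Theoretical Properties}
We begin with geometric estimates for the weights, and then apply them to regression, classification and noiseless approximation.

\subsection{Geometrical Optimality Properties}
For $x\in\cH$, define the geometric loss $V(x)=\sum_iW_i(x)\|X_i-x\|^2$. The following fact is known \citep{Om,Rajan}.

\begin{lemma}\label{lem:rajan}
If $w_i\ge0$, $\sum w_i=1$ and $\sum w_iX_i=x$, then $V(x)\le\sum w_i\|X_i-x\|^2$.
\end{lemma}
\begin{proof}
Let $o$ and $r$ be the circumcenter and circumradius of the covering simplex. Then $\sum w_i\|X_i-x\|^2=\sum w_i\|X_i-o\|^2-\|x-o\|^2\ge r^2-\|x-o\|^2$, with equality for $w_i=W_i(x)$.
\end{proof}

\subsection{Geometrical Asymptotic Properties}
We first localize the covering simplex. As in the 1-NN analysis of \citet{Dev}, Lebesgue points take the place of continuity.

\begin{lemma}\label{lem:local}
Let $\mu$ have a density, and let $g$ be a Borel map from $\R^p$ to a separable metric space with metric $d$. Then $\P(X\in\cH)\to1$, and both $T(X)$ and $\max_jd(g(X_{[j]}),g(X))$ tend to zero in probability.
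\end{lemma}
\begin{proof}
By Lusin's theorem and the Lebesgue differentiation theorem, $\mu$-almost every $x$ is a Lebesgue point of $f$ with $0<f(x)<\infty$ at which each set $A_\eps=\{w:d(g(w),g(x))>\eps\}$ has Lebesgue density zero. Fix such an $x$. Let $u_1,\ldots,u_N$ be a $1/2$-net of the closed unit ball, and put $r=Mn^{-1/p}$. Let $G$ be the event that each open ball $B(x+ru_j,r/2)$ contains a design point. Then
\[
\limsup_n\P(G^c)\le N\exp\{-cf(x)M^p\}.
\]
If $x$ lies in a closed half-space, or in a closed ball of radius at least $r$, that set contains a ball of radius $r$ centered within distance $r$ of $x$. It therefore contains one of the $N$ balls. Hence, on $G$, we have $x\in\cH$, and the circumscribed ball of the covering simplex lies in $B(x,2r)$. Moreover,
\[
n\mu(A_\eps\cap B(x,2r))\le n\int_{B(x,2r)}|f-f(x)|+nf(x)|A_\eps\cap B(x,2r)|\to0,
\]
so with probability tending to one no design point in $B(x,2r)$ belongs to $A_\eps$. Let $M\to\infty$, and integrate over $x$ by dominated convergence.
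\end{proof}

For unbounded responses we also need to control the influence of one design point. Let $\pi_n(z,x)$ be the probability that $z$ and $x$ lie in a closed ball whose interior avoids $X_2,\ldots,X_n$. Then $\P\{W_1(x)>0\mid X_1=z\}\le\pi_n(z,x)$. We bound $\pi_n$ by an empty-box argument, of the kind used on the cube by \citet{HH}. For $j\ge1$, the density of a product of $j$ uniform variables gives
\begin{equation}\label{eq:I}
I_j(a):=\int_{[0,1]^j}e^{-at_1\cdots t_j}dt=\int_0^1e^{-at}\frac{\log^{j-1}(1/t)}{(j-1)!}dt\le C\frac{\log^{j-1}(2+a)}{1+a}.
\end{equation}
We also set $I_0(a)=e^{-a}$.

\begin{lemma}\label{lem:box}
Let the design be regular on $K$, and let $z,x\in K$.
\begin{itemize}
\item[(1)] If a parallelepiped $\Pi\subset K$ is centered at $m=(z+x)/2$ and lies in the closed ball with diameter $[z,x]$, then $\pi_n(z,x)\le2^pe^{-cn|\Pi|}$.
\item[(2)] $\int\pi_n(z,x)^{1/2}d\mu(x)\le C\Lambda_n/n$.
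\end{itemize}
\end{lemma}
\begin{proof}
(1) Suppose the closed ball with center $o$ and radius $r$ contains $z$ and $x$. Write
\[
\|w-o\|^2-r^2=\|w-m\|^2-\|x-m\|^2+\chi(w),
\]
where $\chi$ is affine. Since $\chi(z),\chi(x)\le0$, we have $\chi(m)\le0$. If $\Pi=m+\sum_k[-1,1]b_k$, then $\chi\le0$ on at least one of the $2^p$ pieces $m+\sum_k[0,1](\pm b_k)$, and that piece lies in the ball. The interior of a given piece avoids $X_2,\ldots,X_n$ with probability at most $e^{-cn|\Pi|}$.

(2) Cut $K$ by the coordinate hyperplanes through $z$. Each full-dimensional part is a polytope with a bounded number of vertices, one of which is $z$. Coning from $z$ and applying Carath\'eodory's theorem to the facets, we cover $K$ by a bounded number of nondegenerate simplices
\[
S=\operatorname{conv}(z,z+b_1,\ldots,z+b_p)\subset K,
\]
where $b_1,\ldots,b_p$ lie in one orthant. In particular, $\langle b_j,b_k\rangle\ge0$.

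For $x=z+\sum t_kb_k\in S$, take $\Pi=z+\sum[0,t_k]b_k\subset S$. Every $w\in\Pi$ satisfies $\langle w-z,x-w\rangle\ge0$, so part (1) applies. With $\Delta=|\det(b_1,\ldots,b_p)|\le p!|K|$, we obtain
\[
\int_S\pi_n(z,x)^{1/2}d\mu(x)\le C\Delta I_p(cn\Delta)\le C\Lambda_n/n .\qedhere
\]
\end{proof}

The next lemma plays the role of the inequality of \citet{Stone} for nearest neighbors.

\begin{lemma}\label{lem:stone}
Let the design be regular on $K$. If $g=g(X,y)\ge0$ and $\E g\log_+^{p-1}g<\infty$, then
\[
\limsup_n\E\sum_iW_i(X)g(X_i,y_i)\le C\,\E g,
\]
where $C$ does not depend on $g$.
\end{lemma}
\begin{proof}
Put $w_n(z)=n\int\pi_n(z,x)d\mu(x)$. By symmetry, the expectation on the left is at most $\E\{g\,w_n(X)\}$. Lemma \ref{lem:box}(2) gives $w_n\le C\Lambda_n$ on $K$.

Let $r=n^{-1/(2p)}$, and let $K_n$ be the set of points of $K$ within distance $r$ of its boundary, so that $\mu(K_n)\le Cr$. For $z\in K\setminus K_n$, let $x'$ be the point of $[z,x]$ at distance $\min(r,\|x-z\|)$ from $z$. Apply Lemma \ref{lem:box}(1) to a cube inscribed in the ball with diameter $[z,x']$. This gives
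\[
\pi_n(z,x)\le\pi_n(z,x')\le2^p\exp\{-cn\min(r,\|x-z\|)^p\},
\]
and hence $w_n(z)\le C$. On $K_n$, we split according to whether $g\le n^{1/(4p)}$:
\[
\Lambda_n\E\{gI(X\in K_n)\}\le C\Lambda_nn^{-1/(4p)}+(4p)^{p-1}\E\big\{g\log_+^{p-1}g\;I(g>n^{1/(4p)})\big\}\to0 .\qedhere
\]
\end{proof}

We now show that the factor $\Lambda_n$ is attained, with probability bounded away from zero. The proof uses a flag of faces, as is customary in the study of random polytopes \citep{BB}.

\begin{lemma}\label{lem:edge}
Let the design be regular on $K$. There are sets $A_n\subset K$ with $\mu(A_n)\le C/n$ such that, for all large $n$,
\[
\P\Big\{\text{for some }i,\ X_i\in A_n\text{ and }\int W_i^2d\mu\ge c\Lambda_n/n\Big\}\ge c .
\]
\end{lemma}
\begin{proof}
\emph{Coordinates.} Choose faces $F_1\subset\cdots\subset F_p=K$ with $\dim F_k=k$, and translate so that $F_1=[-v_1,v_1]$. For $k\ge2$, choose $v_k\in F_k\setminus F_{k-1}$ and a linear form $\ell_k$ that is nonnegative on $K$, vanishes on $F_{k-1}$, and has $\ell_k(v_k)=1$. The $v_k$ form a basis. For $w=\sum t_kv_k$, put $\ell_1(w)=t_1$.

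Since $\ell_k(v_j)=0$ for $j<k$, each $t_k$ with $k\ge2$ equals $\ell_k$ plus a linear combination of $\ell_{k+1},\ldots,\ell_p$. Thus, for small $\theta\in(0,1)$, we have $\ell_k/2\le t_k\le2\ell_k$ for all $k\ge2$ on the wedge
\[
\Omega=\{|\ell_1|\le1/2,\ \ 0<\ell_2\le\theta,\ \ 0<\ell_{k+1}\le\theta\ell_k\ \ (2\le k<p)\},
\]
and $\Omega\subset\operatorname{conv}(\pm v_1,v_2,\ldots,v_p)\subset K$. Define
\[
A_n=\{z\in\Omega:|\ell_1(z)|\le1/4,\ \ell_2(z)\le n^{-1/(p-1)}\}.
\]
By scaling, $\mu(A_n)\asymp1/n$.

\emph{Test points.} Condition on $X_1=z\in A_n$. For a point $x$, put $a_1=\ell_1(x-z)$ and $a_k=\ell_k(x)$ for $k\ge2$. Fix numbers $0<\alpha_1<\cdots<\alpha_p<1/(p-1)$ with sum one, and let
\[
\Gamma=\{x:n^{-\alpha_k-\eta}\le a_k\le n^{-\alpha_k}\ \ (k<p),\quad1\le na_1\cdots a_p\le2\}.
\]
Integrating over $a_p$ first shows that $|\Gamma|\asymp\Lambda_n/n$. On $\Gamma$ we have $n^{-\alpha_p}\le a_p\le2n^{-\alpha_p+(p-1)\eta}$. Hence, for a sufficiently small fixed $\eta>0$, uniformly in $z\in A_n$ and $x\in\Gamma$,
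\begin{equation}\label{eq:scales}
a_1\to0,\qquad a_{k+1}/a_k\to0,\qquad n^{-1/(p-1)}/a_p\to0 .
\end{equation}
In particular, $\Gamma\subset\Omega$ for large $n$. We claim that
\begin{equation}\label{eq:quarter}
\P\{W_1(x)\ge1/4\mid X_1=z\}\ge c\qquad(x\in\Gamma).
\end{equation}

\emph{Proof of the claim.} Use the coordinates $u_1(w)=\ell_1(w-z)/a_1$ and $u_k(w)=\ell_k(w)/a_k$ for $k\ge2$. Then $u(x)=\one$, and $u(z)\to0$ by \eqref{eq:scales}. With $e_k$ the coordinate vectors, $\one$ is interior to the simplex with vertices $0$ and $3(\one+e_k)$, $k=1,\ldots,p$. Fix $\rho\in(0,1/2)$ such that this remains true when each vertex moves by at most $\rho$ in the maximum norm. The boxes
\[
B_k=\{w:\|u(w)-3(\one+e_k)\|_\infty\le\rho\}
\]
lie in $\Omega$ for large $n$, by \eqref{eq:scales}, and $\mu(B_k)\asymp1/n$.

Suppose that each $B_k$ contains a design point. Then $x$ is a convex combination of $z$ and these points, all of which are within distance $Ca_1$ of $x$. By Lemma \ref{lem:rajan},
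\[
\sum_iW_i(x)\{u_1(X_i)-1\}^2\le CV(x)/a_1^2\le C_0 .
\]
With $M=2\sqrt{C_0}$, the points with $|u_1-1|>M$ thus have total weight at most $1/4$. The linear form $\sigma=(u_2+\cdots+u_p)/(p-1)$ is nonnegative on $K$, and $\sigma(x)=1$. By \eqref{eq:affine}, the points with $\sigma>2$ have total weight at most $1/2$. Therefore the design points in
\[
B_0=\{w\in K:|u_1(w)-1|\le M,\ \sigma(w)\le2\}
\]
have total weight at least $1/4$.

The sets $B_0,\ldots,B_p$ are disjoint, and $\mu(B_0)\le C/n$. The probability that $X_2,\ldots,X_n$ put exactly one point in each of $B_1,\ldots,B_p$ and none in $B_0$ is at least
\[
(n-1)\cdots(n-p)\,(c/n)^p(1-C/n)^n,
\]
which is bounded away from zero. On this event $W_1(x)\ge1/4$, which proves \eqref{eq:quarter}.

\emph{Second moments.} Let $J_i=\int W_i^2d\mu$. From \eqref{eq:quarter}, $\E(J_1|X_1=z)\ge c\Lambda_n/n$. Minkowski's inequality and Lemma \ref{lem:box}(2) give $\E(J_1^2|X_1=z)\le C(\Lambda_n/n)^2$. By the Paley--Zygmund inequality, $\P(J_1\ge c_1\Lambda_n/n\mid X_1=z)\ge c_1$ for some $c_1>0$ and all $z\in A_n$.

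Let $N$ count the indices with $X_i\in A_n$ and $J_i\ge c_1\Lambda_n/n$. Then $\E N\ge c_1n\mu(A_n)\ge c$. Also $\E N^2\le C$, because $N$ is at most the number of design points in $A_n$. Finally, $\P(N\ge1)\ge(\E N)^2/\E N^2$.
\end{proof}

If the density is unrestricted, a set of arbitrarily small probability can take most of the weight.

\begin{lemma}\label{lem:gadget}
Let $B$ be an open ball, $0<\alpha\le1$ and $0<\eps<1/2$. For every sufficiently large $n$ there are an absolutely continuous probability measure $\gamma$ on $B$ and a set $A\subset B$ with $\gamma(A)=\eps$ that have the following property. Whenever $\mu$ has a density and its restriction to $B$ is $\alpha\gamma$,
\[
\P\Big\{X\in\cH\setminus A,\ \sum_{i:X_i\in A}W_i(X)>2/3\ \Big|\ X\in B\Big\}>1-2\eps .
\]
\end{lemma}
\begin{proof}
Center $B$ at the origin. Let $\xi$ be uniform on the unit ball of the hyperplane $\{\sum_k\xi_k=0\}$, and let $\zeta$ be independent and uniform on the unit ball of $\R^p$. A draw from $\gamma$ is \emph{special} with probability $\eps$, and then equals $\delta^2\zeta$. Otherwise it is \emph{ordinary}, with mark $\xi$, and equals
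\[
\delta(e^{M\xi_1},\ldots,e^{M\xi_p})+\delta^2\zeta .
\]
We choose $M$ first and then $\delta$. Let $A$ be the closed ball of radius $\delta^2$ about the origin. For small $\delta$, all draws lie in $B$, and exactly the special ones lie in $A$. The joint law of the types and marks does not depend on $M$ or $\delta$.

Given $X\in B$, consider the following conditions.
\begin{itemize}
\item[(i)] $X$ is ordinary, with mark $\xi$, and some design point is special.
\item[(ii)] For each $k$, some ordinary design point has a mark $\xi^{(k)}$ with $\xi^{(k)}_j<\xi_j$ for all $j\ne k$.
\item[(iii)] The mark $\xi'$ of every ordinary design point satisfies $\max_j(\xi'_j-\xi_j)\ge\tau$.
\end{itemize}
Each condition in (ii) defines a nonempty open cone in the hyperplane with apex $\xi$. So the probability of (i) and (ii) tends to $1-\eps$. Fix any $n$ for which it exceeds $1-2\eps$. The marks are almost surely distinct and have coordinate sum zero. We can therefore fix $\tau>0$ such that (i)--(iii) hold with probability greater than $1-2\eps$. Choose $M$ with $e^{M\tau}=4p$, and work on this event.

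Use the coordinates $u_j(w)=w_j/(\delta e^{M\xi_j})$. Up to errors $O(\delta)$, the point $X$ becomes $\one$, special points become $0$, and the $k$th point in (ii) becomes a vector $b_k$ with $b_{kk}\ge4p$ and $0<b_{kj}<1$ for $j\ne k$. The matrix with columns $b_k/b_{kk}$ differs from the identity by at most $1/4$ in maximum row-sum norm. Hence it is invertible, and $\one=\sum_k\beta_kb_k/b_{kk}$ with $2/3\le\beta_k\le4/3$. Since $\sum_k\beta_k/b_{kk}\le1/3$, the point $\one$ is interior to $\operatorname{conv}(0,b_1,\ldots,b_p)$. For small $\delta$, then, $X$ is a convex combination of design points in $B$, and Lemma \ref{lem:rajan} gives $V(X)=O(\delta^2)$.

Let $\sigma=(u_1+\cdots+u_p)/p$. Design points outside $B$ are at distance at least $c$ from $X$, and so satisfy $|\sigma(X_i)|\le C\delta^{-1}\|X_i-X\|^2$. Wherever they are located, their total weight is $O(\delta^2)$ and their contribution to \eqref{eq:affine} is $O(\delta)$. At special points $\sigma=O(\delta)$, and at ordinary design points $\sigma\ge4-O(\delta)$ by (iii). Since $\sigma(X)=1+O(\delta)$, the ordinary points have total weight at most $1/4+O(\delta)$. The special points thus have weight at least $3/4-O(\delta)$.

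The required event therefore occurs for all $\delta$ below a positive threshold that depends only on the types and marks. A sufficiently small fixed $\delta$ keeps its probability above $1-2\eps$.
\end{proof}

\citet[Theorem 2]{LY} consider the first moment of the size of the covering simplex. We obtain all moments. The same proof applies to the average edge length, which they use in place of the diameter.

\begin{theorem}\label{thm:size}
Let the design be regular on $[0,1]^p$. For every $s>0$, as $n\to\infty$,
\[
\E T(X)^s\asymp\E\{V(X)^{s/2}I(X\in\cH)\}\asymp n^{-s/p}+n^{-1}\log^{p-2}n .
\]
If $s<p$, then $n^{s/p}\E T(X)^s\to\E T_0^s\int_{[0,1]^p}f^{1-s/p}$, where $T_0$ is the diameter of the Delaunay simplex covering the origin for a Poisson process of unit intensity.
\end{theorem}
\begin{proof}
Since $V\le T^2$, it suffices to bound $T$ from above and $V$ from below.

Almost surely, $T(X)\le2\max\{\|X_i-X\|:W_i(X)>0\}$. Hence
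\[
\E T(X)^s\le Cn\iint\|x-z\|^s\pi_n(z,x)\,dz\,dx .
\]
Put $m=(x+z)/2$, $d=(x-z)/2$, $r=\|d\|_\infty$ and $b_k=\min(m_k,1-m_k,r)$, so that $|d_k|\le b_k$. It is enough to treat the region $|d_1|=r$, where $b_1=r$. The box $m+p^{-1/2}\prod_k[-b_k,b_k]$ is admissible in Lemma \ref{lem:box}(1). Writing $b=b_2\cdots b_p$, we get $\pi_n(z,x)\le2^pe^{-cnrb}$.

Integration over $d_2,\ldots,d_p$ contributes a factor of at most $2^{p-1}b$, and $nbe^{-cnrb}\le Cr^{-1}e^{-cnrb/2}$. We integrate over $m$, distinguishing the number $j$ of indices $k\ge2$ with $b_k<r$. This yields
\[
\E T(X)^s\le C\sum_{j=0}^{p-1}\int_0^1r^{s+j-1}I_j(cnr^p)\,dr .
\]
The term $j=0$ is $O(n^{-s/p})$. By \eqref{eq:I}, a term with $j\ge1$ is $O(n^{-1}\log^{j-1}n)$ if $s+j>p$, and is $O(n^{-(s+j)/p}\log^jn)=o(n^{-s/p})$ otherwise. This proves the upper bound.

For the lower bound, $\min_i\|X_i-X\|\ge cn^{-1/p}$ with probability at least $1/2$ when $c$ is small. As $\P(X\in\cH)\to1$, this gives the term $n^{-s/p}$. Next, consider the points $x$ with
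\[
1/3\le x_1\le2/3,\qquad 0<x_2,\ldots,x_p\le1/2,\qquad1\le nx_2\cdots x_p\le2 .
\]
They fill a volume of order $n^{-1}\log^{p-2}n$. Put $\sigma(w)=(p-1)^{-1}\sum_{k\ge2}w_k/x_k$. The set $\{w\in[0,1]^p:|w_1-x_1|<1/6,\ \sigma(w)\le2\}$ has measure $O(1/n)$. It is disjoint from the $2^p$ boxes
\[
\{1/6\le\pm(w_1-x_1)\le1/3,\quad0<\pm(w_k-x_k)<x_k\ \ (k\ge2)\},
\]
each of which has measure of order $1/n$. With probability at least $c$, the first set contains no design point and each box contains one. Then $x\in\cH$, because every orthant at $x$ is occupied. By \eqref{eq:affine}, points with $\sigma\le2$ carry weight at least $1/2$, so $V(x)\ge1/72$. This gives the second term.

Finally, let $x$ be a Lebesgue point of $f$ in the open cube. The points $\{nf(x)\}^{1/p}(X_i-x)$ converge to a unit Poisson process in total variation on each bounded set. On the event $G$ in the proof of Lemma \ref{lem:local}, the covering simplex is determined by the points in $B(x,2Mn^{-1/p})$, and the same argument applies to the Poisson process. Letting $M\to\infty$ shows that $\{nf(x)\}^{1/p}T(x)\to T_0$ in distribution. The upper bound, with an exponent in $(s,p)$, makes $n^{s/p}T(X)^s$ uniformly integrable, and the limit follows.
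\end{proof}

In particular, simplices of diameter of order one persist near the edges of the cube. For this reason our arguments do not use the largest diameter in the triangulation, in terms of which the bound of \citet[Theorem 3.2]{BHM} is expressed.

\subsection{General Case}
Let $Q_x$ be the conditional law of $y$ given $X=x$. Given $X$, let $y'_1,\ldots,y'_{p+1}$ be independent with law $Q_X$. Let $\lambda$ be an independent Dirichlet$(1,\ldots,1)$ vector of length $p+1$, and define
\[
Z=\sum_{j=1}^{p+1}\lambda_jy'_j .
\]

\begin{lemma}\label{lem:law}
If $\mu$ has a density and $\E|y|<\infty$, then for every bounded Lipschitz $h:\R^2\to\R$,
\[
\int h(\psi,\F)\,d\mu\longrightarrow\E h(\psi(X),Z)\quad\text{in }L_1 .
\]
\end{lemma}
\begin{proof}
For an integrable function $g$, let $\bar g$ equal the Lebesgue average of $g$ on each Delaunay simplex, and equal $g$ outside $\cH$. This operation is a linear contraction of $L_1(\R^p)$ and preserves integrals. If $g\ge0$ is continuous, with compact support and modulus of continuity $\omega$, then
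\[
\|g-\bar g\|_1=2\int(g-\bar g)_+\le2\omega(\delta)|\operatorname{supp}g|+2\mu(T>\delta)+2\|f-g\|_1 .
\]
Also $\|f-\bar f\|_1\le2\|f-g\|_1+\|g-\bar g\|_1$. Using Lemma \ref{lem:local}, and then letting $\delta\to0$ and $g\to f$, we find that $\E\|f-\bar f\|_1\to0$.

Let $X^*=\sum_j\lambda_jX_{[j]}$ if $X\in\cH$, and $X^*=X$ otherwise. In the first case $X^*$ is uniform on the simplex covering $X$, and $\F(X^*)=\sum_j\lambda_jy_{[j]}$. Given the data, $X^*$ has density $\bar f$.

By Lusin's theorem, $\psi$ is uniformly continuous on a compact set of $\mu$-measure at least $1-\eps$. Both $X$ and $X^*$ lie in this set with probability at least $1-2\eps-o(1)$, and $\|X^*-X\|\le T(X)$. Thus $\psi(X^*)-\psi(X)\to0$ in probability. Replacing $X$ by $X^*$, and then $\psi(X^*)$ by $\psi(X)$, we see that $\int h(\psi,\F)d\mu$ differs by $o(1)$ in $L_1$ from
\[
U_n=\int_{\cH}\E_\lambda h\Big(\psi(x),\sum_j\lambda_jy_{[j]}\Big)d\mu(x),
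\]
where the indices $[j]$ now refer to the simplex covering $x$.

Condition on the design $\mathcal X=(X_1,\ldots,X_n)$. The conditional mean of the integrand is a bounded function of $\psi(x)$ and $Q_{X_{[1]}},\ldots,Q_{X_{[p+1]}}$, continuous for weak convergence of these laws. Lemma \ref{lem:local}, applied to $g(x)=Q_x$ with the L\'evy metric, gives $\E(U_n|\mathcal X)\to\E h(\psi(X),Z)$ in $L_1$.

The integrands at two points are conditionally independent unless their simplices share a vertex. So, with $X'$ a second independent test point,
\[
\E\operatorname{Var}(U_n|\mathcal X)\le\|h\|_\infty^2\,\P\{\|X-X'\|\le T(X)+T(X')\}\to0 .\qedhere
\]
\end{proof}

\subsubsection*{Regression}
We now determine when
\begin{equation}\label{eq:main}
\E\Big|L_n-\frac{2}{p+2}L^*\Big|\longrightarrow0 .
\end{equation}
This gives convergence both of $L_n$ in probability and of $\E L_n=\E|\F(X)-\psi(X)|^2$.

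\begin{theorem}\label{thm:reg}
Let $p\ge2$, and let $\Phi:[0,\infty)\to[0,\infty)$ be a Borel function.
\begin{itemize}
\item[(1)] If the design is regular on a polytope and $\E y^2\log_+^{p-1}|y|<\infty$, then \eqref{eq:main} holds.
\item[(2)] Fix any design that is regular on a polytope. If
\[
\liminf_{t\to\infty}\frac{\Phi(t)}{t^2\log^{p-1}t}=0,
\]
there is a response with $\psi\equiv0$ and $\E\{y^2+\Phi(|y|)\}<\infty$ for which $L_n$ is not bounded in probability.
\item[(3)] If $\mu$ has any density and $\E(y^2|X)$ is bounded, then \eqref{eq:main} holds.
\item[(4)] For every $\Phi$, there are a density on $[0,1]^p$ and a noiseless response $y=\psi(X)$ with $\E\{y^2+\Phi(|y|)\}<\infty$ for which $L_n$ is not bounded in probability.
\end{itemize}
\end{theorem}
\begin{proof}
(1) and (3). Since $\E\lambda_j^2=2/\{(p+1)(p+2)\}$, we have $\E\{Z-\psi(X)\}^2=2L^*/(p+2)$. Lemma \ref{lem:law} applies to $h(a,t)=\min\{(t-a)^2,4M\}$, and
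\[
\{(t-a)^2-4M\}_+\le2(t^2-M)_++2(a^2-M)_+ .
\]
As $\E\psi(X)^2<\infty$, it remains to show that
\begin{equation}\label{eq:ui}
\lim_{M\to\infty}\limsup_n\E\{\F(X)^2-M\}_+=0 .
\end{equation}
By Jensen's inequality, this expectation is at most $\E\sum_iW_i(X)(y_i^2-M)_+$. In case (1), Lemma \ref{lem:stone} bounds its upper limit by $C\E(y^2-M)_+$. In case (3), the function $g_M(x)=\E\{(y^2-M)_+|X=x\}$ is bounded, and Lemma \ref{lem:local} gives $\E\sum_iW_i(X)g_M(X_i)\to\E(y^2-M)_+$. In both cases \eqref{eq:ui} follows.

(2) Fix $k\ge1$, and put $n=\lceil k^{-1}t^2\log^{p-1}t\rceil$. As $t\to\infty$ along a sequence realizing the lower limit,
\[
\{t^2+\Phi(t)\}/n\to0,\qquad t^2\Lambda_n/n\to2^{p-1}k .
\]
We can therefore choose $t_k\ge1$ and $n_k\uparrow\infty$ such that Lemma \ref{lem:edge} applies at $n_k$, and
\[
\{t_k^2+\Phi(t_k)\}/n_k\le2^{-k},\qquad t_k^2\Lambda_{n_k}/n_k\ge k .
\]
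Almost every $x$ lies in finitely many of the sets $A_{n_k}$. Let $t(x)$ be the largest $t_k$ with $x\in A_{n_k}$, or zero if there is none. Let $y=\pm t(X)$, with an independent fair sign. Then $\psi\equiv0$ and
\[
\E\{y^2+\Phi(|y|)\}\le\Phi(0)+C\sum_k2^{-k}<\infty .
\]
At sample size $n_k$, with probability at least $c$, the design has an index $i$ with $t(X_i)^2\int W_i^2d\mu\ge ck$. Condition on the design, take the first such $i$, and condition also on all signs except the $i$th. By the parallelogram law in $L_2(\mu)$, at least one of the two values of the remaining sign gives $L_{n_k}\ge t(X_i)^2\int W_i^2d\mu$. Hence $\P(L_{n_k}\ge ck)\ge c/2$ for every $k$.

(4) Take disjoint open balls $B_k\subset[0,1]^p$, $k\ge1$. Apply Lemma \ref{lem:gadget} to $B_k$ with $\alpha_k=2^{-k}$ and $\eps_k=2^{-k}/\{4^k+\Phi(2^k)\}$, obtaining $n_k\uparrow\infty$, measures $\gamma_k$ and sets $A^{(k)}$. Let $\mu=\sum_k2^{-k}\gamma_k$. Put $y=2^k$ on $A^{(k)}$ and $y=0$ elsewhere. The moment condition holds by the choice of $\eps_k$.

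All responses are nonnegative. So at sample size $n_k$, the set $\{\psi=0,\ \F>2^{k+1}/3\}$ has expected $\gamma_k$-measure at least $1-2\eps_k$. By Markov's inequality, its measure is at least $1/2$ with probability at least $1-4\eps_k$. On that event $L_{n_k}\ge2^{k+1}/9$.
\end{proof}

\subsubsection*{Classification}
Let $y\in\{0,1\}$ and $r^*=\min\{\psi(X),1-\psi(X)\}$, so that $R_B=\E r^*$. With independent binomial variables, define
\[
q_p(a)=\P\{\operatorname{Bin}(p+1,a)>\operatorname{Bin}(p,1/2)\},\qquad
\kappa_p=\sup_{0<a\le1/2}\frac{(1-2a)q_p(a)}{a}.
\]

\begin{theorem}\label{thm:class}
If $\mu$ has a density, then $R_n$ converges in $L_1$ to
\[
R=R_B+\E\{(1-2r^*)q_p(r^*)\}.
\]
This limit has the following properties.
\begin{itemize}
\item[(1)] $R\le2R_B(1-R_B)-\frac14\E\{r^*(1-r^*)(1-2r^*)^2\}$.
\item[(2)] $R\le(1+\kappa_p)R_B$, and no smaller constant works for all models. Moreover, $\kappa_p\le\sqrt{2/p}+4/p$, and as $p\to\infty$,
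\[
\sqrt p\,\kappa_p\to2\sqrt2\,\max_{u>0}u\,\P\{N(0,1)>u\}\approx0.48 .
\]
\end{itemize}
\end{theorem}
\begin{proof}
We have $R_n=\int\{\psi+(1-2\psi)I(\F>1/2)\}d\mu$. The $\lambda_j$ are distributed as the spacings of $p$ independent uniform points in $[0,1]$. If $k$ of the $y_j'$ equal one, $Z$ is therefore distributed as the $k$th order statistic, read as $0$ for $k=0$ and $1$ for $k=p+1$. This exceeds $1/2$ exactly when fewer than $k$ of the points lie in $[0,1/2]$. Consequently $\P(Z>1/2|X)=q_p(\psi(X))$ and $\P(Z=1/2)=0$.

Approximate $I(t>1/2)$ from above and below by Lipschitz functions. Lemma \ref{lem:law} then gives $R_n\to\E\{\psi+(1-2\psi)q_p(\psi)\}$ in $L_1$. Since $q_p(1-a)=1-q_p(a)$, this limit is $R$.

(1) Write $q_p(a)=\P(S_p+b\ge1)$. Here $b$ is Bernoulli$(a)$, and $S_p$ is an independent sum of $p$ independent steps, equal to $1,-1,0$ with probabilities $a/2,(1-a)/2,1/2$. Changing the signs of all steps shows that $(1-a)\P(S_p=1)=a\P(S_p=-1)$. Hence
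\begin{align*}
q_{p+1}(a)-q_p(a)&=\tfrac a2\P(S_p+b=0)-\tfrac{1-a}2\P(S_p+b=1)\\
&=-\tfrac12a(1-a)(1-2a)\P(|S_p|=1).
\end{align*}
Since $q_1(a)=a$ and $\P(|S_1|=1)=1/2$, we obtain $q_p(a)\le a-\frac14a(1-a)(1-2a)$ for $p\ge2$ and $a\le1/2$. Now use $\E\{2r^*(1-r^*)\}\le2R_B(1-R_B)$.

(2) The inequality follows from the formula for $R$, and constant functions $\psi$ show that it is optimal. Given $\psi(X)=a$, the variable $Z$ has mean $a$ and variance $2a(1-a)/(p+2)$. With $t=1-2a$, Cantelli's inequality gives
\[
\frac{t\,q_p(a)}a\le\frac{4t(1+t)}{2+pt^2}\le\sqrt{\frac2p}+\frac4p .
\]
Put $t=s/\sqrt p$. The central limit theorem for the two binomials gives
\[
\sqrt p\,t\,q_p(a)/a\to2s\,\P\{N(0,1)>s/\sqrt2\},
\]
uniformly for bounded $s$. The left side is at most $8/s$ by the preceding bound, so the suprema converge as well.
\end{proof}

For the 1-NN rule, the Cover--Hart bound needs no assumption on the distribution \citep{Stone,Dev}. For the DTL it fails for most distributions, in the sense of Baire category.

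\begin{theorem}\label{thm:generic}
Give the probability laws on $[0,1]^p\times\{0,1\}$ the weak topology. There is a dense $G_\delta$ set of laws for which the design is almost surely in general position,
\[
R_B=0,\qquad\text{and}\qquad\limsup_n\E R_n=1 .
\]
\end{theorem}
\begin{proof}
The space of laws $P$ is compact and metrizable. By Baire's theorem, it suffices to obtain each property from countably many dense open sets. Call $P$ \emph{simple} if it has finitely many atoms and no other mass, and the atoms have distinct feature points in $(0,1)^p$. Simple laws are dense, and so are laws whose feature marginal has a density.

The $(p+2)$-tuples not in general position form a closed set, being a finite union of zero sets of determinants. Its probability under $P^{\otimes(p+2)}$ is upper semicontinuous in $P$, and is zero when there is a density. The laws for which it is less than $1/k$ thus form a dense open set.

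Next, $R_B(P)$ is the infimum of $\int|y-g(x)|dP$ over continuous $g:[0,1]^p\to[0,1]$. It is therefore upper semicontinuous, and it vanishes at simple laws. So $\{R_B<1/k\}$ is dense and open.

Finally, let $O_n$ be the set of configurations of $n$ training pairs and one test pair $(x,y)$ such that all $n+1$ feature points are in general position, $x\in\cH$, and $|\F(x)-y|>1/2$. In general position, the indices of the covering simplex are unchanged by small perturbations, so $O_n$ is open. Hence
\[
\mathcal U_k=\bigcup_{n\ge\max(k,p+2)}\{P:P^{\otimes(n+1)}(O_n)>1-1/k\}
\]
is open. To see that it is dense, take a simple law and surround its feature points by small disjoint balls in the cube. Apply Lemma \ref{lem:gadget} in each ball, with $\alpha$ the mass of the atom, a common $\eps<1/(2k)$, and a common large $n$. Replace the atom by $\alpha\gamma$, keeping its label outside $A$ and reversing it on $A$. The new law belongs to $\mathcal U_k$, and it tends to the simple law as the radii and $\eps$ tend to zero.

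The classifier errs on $O_n$, so every law in the intersection of these open sets has the stated properties.
\end{proof}

\subsection{Smooth and Noiseless Case}
Theorem 6 of \citet{LY} bounds the noiseless error by a quantity of order $n^{1-2/p}$. Theorem \ref{thm:size} yields the exact order.

\begin{theorem}\label{thm:smooth}
Let the design be regular on $[0,1]^p$, and let $y=\phi(X)$, where $\phi$ has a Lipschitz gradient. Then
\[
\E L_n\le C\big(n^{-4/p}+n^{-1}\log^{p-2}n\big).
\]
For $\phi(x)=\|x\|^2$, a lower bound of the same order holds for the DTL, and for linear interpolation on any other triangulation of the design points.
\end{theorem}
\begin{proof}
On $\cH$, Taylor's formula and \eqref{eq:affine} give $|\F-\phi|\le CV$, and Theorem \ref{thm:size} applies with $s=4$.

Outside $\cH$ we have $|\F-\phi|\le CT$. If $x\notin\cH$, some orthant at $x$ contains no design point. This has probability at most $2^p\exp\{-cn\prod_k\min(x_k,1-x_k)\}$, so $\P(X\notin\cH)\le C\Lambda_n/n$ by \eqref{eq:I}. The nearest neighbor distance exceeds $n^{-1/(2p)}$ with probability at most $e^{-c\sqrt n}$. The contribution from outside $\cH$ is therefore at most $Cn^{-1-1/p}\Lambda_n+Ce^{-c\sqrt n}=o(1/n)$.

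For $\phi(x)=\|x\|^2$, interpolation with barycentric weights $w_i$ has error $\sum_iw_i\|X_i-x\|^2$ on $\cH$. This is at least $V(x)$ by Lemma \ref{lem:rajan}, and Theorem \ref{thm:size} gives the lower bound.
\end{proof}

\section{Comparisons of Statistical Learners}
The table sets our results beside the known ones for the 1-NN rule \citep{Stone,Dev,BD}. The second row refers to regular designs, and the last to regular designs on the cube.

\begin{center}\small
\begin{tabular}{lll}
\hline
 & 1-NN & DTL\\
\hline
Limit of $\E L_n$ & $L^*$ & $2L^*/(p+2)$\\
Moment required & $\E y^2$ & $\E y^2\log_+^{p-1}|y|$\\
Best bound on $R/R_B$ & $2$ & $1+\kappa_p$\\
Bound valid without a density & yes & no\\
Smooth noiseless error & $n^{-2/p}$ & $n^{-4/p}+n^{-1}\log^{p-2}n$\\
\hline
\end{tabular}
\end{center}

Averaging over $p+1$ vertices reduces the effect of noise. On the other hand, reproducing linear functions with nonnegative weights can force many predictions to rely on one observation. In the noiseless case, the boundary determines the rate for $p\le4$, and the interior rate $n^{-4/p}$ prevails for $p\ge5$. In the plane both learners have worst-case error of order $1/n$.

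\section{Discussion}
For regular designs, the moment $\E y^2\log_+^{p-1}|y|$ separates convergence of the risk from possible unboundedness in probability. The same class $L\log^{p-1}L$ governs the differentiation of integrals along axis-parallel boxes \citep{JMZ}. In both problems it reflects the number of box shapes of a given volume.

Several questions remain. We have not determined the sharp moment condition for convex supports other than polytopes, nor whether the limit in \eqref{eq:main} holds almost surely. Our results also concern only the interpolating DTL. It would be useful to know whether the curvature penalty of \citet{LY} removes the boundary effect.

\end{document}
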